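# Provable Failure of Gradient Descent in Learning Majority with Hard Attention or Low-Bit Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A majority gate on $d$ bits is computed exactly by one hard-attention head, or by one neuron with one-bit weights. Chen, Shi, Song and Zhang asked whether gradient-based training can find such a solution. On uniform inputs it can. We prove, without complexity assumptions, that on other input distributions it cannot.

For every $C$ there is a $c>0$ with the following property. If a method with $d^C$ parameters, steps and inverse gradient accuracy outputs $c\log_2 d$ positional hard-attention heads and an arbitrary readout, then on some noiseless majority task its mean squared error is $1-O(d^{-c})$. The zero predictor has error $1$. The same holds for a neuron with $c\log_2 d$ bits per weight and an arbitrary learned codebook. Conversely, $O(\log d)$ heads or bits always suffice. So one head or bit is enough to represent majority, while $\Theta(\log d)$ are needed to train it.

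With a constant number of heads or bits, reaching a sufficiently small inverse-polynomial error costs $\exp(d^{\Omega(1)})$. Recovering an identifiable gate costs $2^{\widetilde\Theta(\sqrt d)}$ in the worst case, and the hard instances are solvable in polynomial time from raw samples.

## 1 Introduction

Transformers with hard attention can compute majority [MSS22]. A head that attends equally to the positions of a set $S$ returns the average of the bits in $S$, and the sign of this average is their majority. This construction does not say how training would locate $S$. Chen, Shi, Song and Zhang [CSSZ25] raised this issue. Following the analysis of parity in [KS25], they sought a lower bound for every algorithm that sees the data through approximate gradients.

Their lower bounds concern uniform inputs and do not hold as stated, because one gradient query reveals $S$ in that setting (Section 5). Changing the distribution does not seem to help either. A majority gate is a halfspace with inverse-polynomial margin, so convex optimization predicts its value under every distribution. The resulting predictor, however, has high-precision weights and need not resemble a logic gate. The following question therefore remains:

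> *Can gradient-based training learn a majority gate with a model nearly as simple as the one that represents it?*

We show that it cannot, and we determine how much larger the model must be. The training procedure may use any architecture, any loss, full-precision latent weights and unlimited computation. Only the final model is restricted. Our contributions are as follows.

- **Logarithmically many heads or bits are necessary and sufficient.** With polynomial resources, $c\log d$ hard-attention heads or bits per weight do essentially no better than the zero predictor (Theorem 4.1 and Corollary 4.2). With $O(\log d)$ hard heads, or with one softmax head, the task is easy (Theorem 4.5).
- **With constantly many heads or bits, high accuracy has exponential cost** (Theorem 4.3).
- **Recovering the gate has complexity $2^{\widetilde\Theta(\sqrt d)}$** (Theorems 4.4 and 4.5). Below this cost, no model of any architecture generalizes from our training distribution to uniform inputs, although the training distribution determines the gate uniquely.

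The main difficulty is to exclude all low-precision models, including those that look nothing like the target. We construct a linear space in which every vector with few distinct entries is essentially a combination of few candidate targets. Noise orthogonal to this space hides all other weight vectors. A low-precision model then amounts to a short list of guesses, and a hidden parity makes wrong guesses uninformative.

**Roadmap.** Section 2 reviews related work, and Section 3 defines the setting. Section 4 states the main theorems and the lemmas behind them. Section 5 compares our approach with [CSSZ25], and Section 6 concludes. Proofs are in the appendix.

## 2 Related Works

**Lower Bounds for Gradient Methods.** Approximate gradients are statistical queries [Kea98, FGV17], and parities require exponentially many such queries or exponentially high accuracy [Kea98, BFJ+94]. The oracle argument we use is standard [Sha18, KS25]. Dagan and Feldman [DF20] prove an exponential lower bound for large-margin halfspaces when all queries are chosen in advance. Our queries may be adaptive. Experiments show that transformers learn ordinary majority reliably at moderate lengths [KBS+26].

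**Learning with Discrete Weights.** Pitt and Valiant [PV88] showed that properly learning threshold functions with $0/1$ weights is NP-hard. Low-bit networks are usually trained through full-precision latent weights [CBD15], and particular algorithms of this kind are analyzed in [LDX+17]. Our bounds are unconditional, tolerate polynomially many weight levels, and exclude error noticeably better than trivial. We know of no earlier bound of this kind for a noiseless majority target.

**Origins of the Techniques.** Interpolating a parity on the typical range of a sum is used by Daniely [Dan16] to prove hardness of agnostic learning. Decoding sparse signed local views into a few global assignments is an idea from hardness proofs for lattice problems [DKRS03, Din02]. We need a version that tolerates real errors and assumes only that the weights take few values. Enforcing linear constraints through the examples is a form of folding [KS08]. Squared inner products as tests appear in [FMP+15]. Our upper bounds apply inexact gradient descent [FGV17] and one-sided Chebyshev approximation [KT14].

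## 3 Preliminary

Section 3.1 defines the learning problem, Section 3.2 the training procedures, and Section 3.3 the models they output.

**Notations.** We write $[m]=\{1,\dots,m\}$, and $\mathrm{TV}$ denotes total variation distance. The function $\bar f$ is $f$ clipped to $[-1,1]$. For a signed measure $\mu$ on a finite set and a map $\pi$ on that set, $\pi\mu$ is the pushforward. Pushing forward does not increase the $\ell_1$ norm. A *lazy sign* is the difference of two independent uniform bits. Its residue modulo $2$ is uniform.

### 3.1 The Majority Problem

**Definition 3.1 (Majority Task).** For $x\in\{\pm1\}^d$ and $S\subseteq[d]$, let $\mathsf{MAJ}(x,S)=+1$ if $\sum_{j\in S}x_j\ge0$, and $-1$ otherwise. A *majority task* with support $S$ is a distribution $\mathcal D$ of pairs $(x,y)$ with $y=\mathsf{MAJ}(x,S)$ almost surely. For any distribution $\mathcal D$ of labeled examples, put
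$$\mathrm{MSE}_{\mathcal D}(f):=\mathbb E_{\mathcal D}[(y-f(x))^2].$$

### 3.2 Gradient Methods

**Definition 3.2 (Gradient Method).** A gradient method is a possibly randomized algorithm that makes $T$ adaptive queries. Each query specifies a differentiable loss $\mathcal L(\theta;x,y)$ and a point $\theta\in\mathbb R^P$ at which all partial derivatives are bounded by $G$, for all $(x,y)$. An *approximate gradient oracle* returns a vector within Euclidean distance $\epsilon$ of $\mathbb E_{\mathcal D}[\nabla\mathcal L]$. The method has *budget* $Q$ if
$$TP\le Q\qquad\text{and}\qquad 2G\sqrt P/\epsilon\le Q .$$

Our lower bounds use only the bound $G$. They therefore also cover surrogate gradients, such as straight-through estimators, and calibration statistics collected after training.

### 3.3 Hard Attention and Low-Bit Models

**Definition 3.3 (Pooled Model).** A function $f:\{\pm1\}^d\to\mathbb R$ is *$J$-pooled* if there are a partition $B_1,\dots,B_J$ of $[d]$, with empty classes allowed, and an arbitrary function $\Phi$ such that
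$$f(x)=\Phi\Big(\sum_{j\in B_1}x_j,\ \dots,\ \sum_{j\in B_J}x_j\Big).$$

As in [CSSZ25], attention scores depend only on positions, and the values are the input bits. A *hard* head averages the bits at the positions of maximal score. Any function of $H$ hard heads is $2^H$-pooled, since positions can be grouped by the set of heads attending to them.

Likewise, any function of $H$ linear forms, each with at most $2^B$ distinct real weights, is $2^{HB}$-pooled. A majority gate is $2$-pooled.

## 4 Hardness of Learning Majority

Section 4.1 states the main theorems. Section 4.2 gives the oracle argument. Section 4.3 constructs rigid encodings, and Section 4.4 converts them into majority tasks.

### 4.1 Main Theorems

In each lower bound, the task is drawn uniformly from a finite family that does not depend on the method. Probabilities are over this draw and the method's randomness.

**Theorem 4.1 (Main Result I, No Weak Learning).** There is an absolute constant $C_0$ with the following property. Suppose that:

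- $h\ge1$ and $b\ge10$ are integers;
- $d\ge b^{C_0hb}$ is even;
- $J=2^h$ and $Q=2^{hb^2/5}$.

Then there is a family of majority tasks with $|S|=d/2$ such that, for every gradient method with budget $Q$ and $J$-pooled output $f$, some approximate gradient oracle forces
$$\Pr\big[\mathrm{MSE}_{\mathcal D}(f)\ge1-8/J\big]\ge1-2/Q .$$

**Corollary 4.2.** For all large even $d$, the following bounds hold with probability $1-o(1)$.

- For every $C\ge1$ there is a $c>0$ such that budget $d^C$ and a $d^c$-pooled output give $\mathrm{MSE}\ge1-8d^{-c}$. This covers $c\log_2d$ hard heads, and one neuron with $c\log_2d$ bits per weight.
- For fixed $J$ and $\gamma>0$, budget $d^{c'\log d/(\log\log d)^2}$ and a $J$-pooled output give $\mathrm{MSE}\ge1-\gamma$, where $c'=c'(J,\gamma)>0$.

*Proof.* For the first claim, fix $b\ge10$ with $b\ge10CC_0\log_2b$. Take $h=\lfloor\log_2d/(C_0b\log_2b)\rfloor$ and $c=1/(2C_0b\log_2b)$. For the second, fix $h$ with $2^h\ge\max\{J,8/\gamma\}$ and take the largest admissible $b$, which is $\Theta(\log d/\log\log d)$. ∎

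**Theorem 4.3 (Main Result II, Exponential Cost of Accuracy).** For every integer $J\ge4$ there is a $c_J>0$ such that, for all large even $d$, some family of majority tasks with $|S|=d/2$ has the following property. For every gradient method with budget $\exp(d^{c_J})$ and $J$-pooled output $f$, some approximate gradient oracle forces $\mathrm{MSE}_{\mathcal D}(f)\ge d^{-5J^3}$ with probability $1-o(1)$.

**Theorem 4.4 (Main Result III, Recovering the Gate).** Let $d\ge32$, $b=\lfloor\sqrt{d/8}\rfloor$ and $Q=2^{b/5}$. There is a family of majority tasks with $|S|=2b^2$ such that:

- **Part 1.** Every gate $\mathsf{MAJ}(\cdot,S')$ with $S'\ne S$ errs with probability at least $d^{-1/4}/20$. Moreover, $S$ can be found with probability $0.99$ in polynomial time from $O(\sqrt d)$ samples.
- **Part 2.** For every gradient method with budget $Q$, there is an oracle under which it outputs $S$ with probability at most $6/Q^2$.
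- **Part 3.** If the method instead outputs an arbitrary function $f$, then for large $d$ this oracle forces
$$\mathbb E\,\mathbb E_{x\sim\mathrm{Unif}(\{\pm1\}^d)}\big[(\mathsf{MAJ}(x,S)-f(x))^2\big]\ge0.8 .$$

**Theorem 4.5 (Matching Upper Bounds).** Let $\gamma\in(0,1)$. There are gradient methods that achieve the following on every majority task and with every approximate gradient oracle.

- **Part 1.** With budget $\mathrm{poly}(d/\gamma)$, they reach $\mathrm{MSE}\le\gamma$ using either one softmax head or $\lceil\log_2(4d/\sqrt\gamma)\rceil$ hard heads. The latter model is also a single neuron with that many bits per weight.
- **Part 2.** With budget $(2d)^{O(\sqrt d\log(2/\gamma))}$, they find a majority gate that errs with probability at most $\gamma$.

### 4.2 Guarantee of the Oracle

Our tasks $\mathcal D_v$ are indexed by a random *key* $v$. We compare them with a reference distribution $\mathcal D_0$ that does not depend on the key.

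**Lemma 4.6 (Oracle).** Suppose that:

- $\mathbb E_v[(\mathbb E_{\mathcal D_v}\psi-\mathbb E_{\mathcal D_0}\psi)^2]\le\beta$ for every function $\psi(x,y)$ with values in $[-1,1]$;
- a gradient method with budget $Q$ outputs $f_0$ when given the exact gradients of $\mathcal D_0$.

Then there is an oracle for $\mathcal D_v$ under which, with probability at least $1-2Q^3\beta$, the method outputs $f_0$ and
$$\mathrm{MSE}_{\mathcal D_v}(f_0)\ge\mathrm{MSE}_{\mathcal D_0}(\bar f_0)-4/Q.$$

**Remark 4.7 (Finite Samples).** The lemma also holds for an oracle that approximates the empirical gradient on $n\ge Q^3$ samples. The failure probability increases by at most $2Qe^{-Q/2}$.

### 4.3 Rigid Encodings

The key space $\mathcal K$ is the set of bit strings of some fixed length. A *test system* is a finite family of polynomials $t(a,\cdot)$ in the key bits, indexed by $a$. Each has degree at most $r$ and coefficient $\ell_1$ norm at most $Z\ge1$.

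An *encoding* of the system consists of vectors $e(v)\in\{0,1\}^m$ with exactly $m/2$ ones and vectors $z(a)\in\mathbb R^m$ with $\|z(a)\|_1\le Z$, such that
$$t(a,v)=\langle z(a),e(v)\rangle .$$
Let $E$ be the real span of the $e(v)$. We call $a$ *silent* on a set of keys $\Lambda$ if $t(a,v)=0$ for all $v\in\Lambda$.

**Definition 4.8 (Rigidity).** Let $\Gamma\ge1$. An encoding is *$(J,N,\Gamma)$-rigid* if the following holds for every $\delta>0$. Whenever $u\in\mathbb R^m$ has at most $J$ distinct entries and lies within Euclidean distance $\delta$ of $E$, there is a set $\Lambda$ of at most $N$ keys such that $|\langle u,z(a)\rangle|\le\Gamma\delta$ for every $a$ that is silent on $\Lambda$.

We obtain rigidity from local sparsity. A *view* is a map from $\mathcal K$ to a set of size at most $s$. A point is *heavy* for a signed measure if its mass exceeds $1$ in absolute value.

**Definition 4.9 (Decoding).** A family $\mathcal V$ of views *decodes $N$ keys to degree $r$* if the following holds. For every signed measure $\mu$ on $\mathcal K$ such that each $\pi\mu$, $\pi\in\mathcal V$, has at most $N$ heavy points, some signed measure $\lambda$ supported on at most $N$ keys satisfies
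$$\Big|\sum_v(\mu-\lambda)(v)\prod_{i\in I}v_i\Big|\le192s^4\qquad\text{for all sets $I$ of at most $r$ bit positions.}$$

**Lemma 4.10 (Decoding).** Each of the following families decodes $N$ keys.

- **Part 1.** The views $v\mapsto v_I$ with $|I|\le N+2$. Here the degree is $2$ and $s=2^{N+2}$.
- **Part 2.** Let $q=2^\ell>\binom{2N}2$, and identify keys of length $\ell b^2$ with matrices in $\mathbb F_q^{b\times b}$, using $\ell$ bits per entry. Take the views $v\mapsto(vA,v_I)$ with $A\in\mathbb F_q^{b\times3}$ and $|I|\le r$. Here the degree is $r$ and $s=q^{3b}2^r$.

**Lemma 4.11 (Decoding Implies Rigidity).** Suppose that:

- $\mathcal V$ decodes $N=4J^2$ keys to degree $r$;
- there are $m_0$ multilinear monomials of degree at most $r$ in the key bits.

Then every test system of degree at most $r$ has a $(J,N,400s^4Z)$-rigid encoding with $m=O(m_0+|\mathcal V|\,sJ\log(2J))$.

### 4.4 From Rigid Encodings to Majority Tasks

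**Lemma 4.12 (Pooling).** Suppose that:

- a test system has a $(J,N,\Gamma)$-rigid encoding;
- $d$ is even and at least a fixed polynomial in $m,J,Z,\Gamma$.

Then there are supports $S_v\subseteq[d]$ of size $d/2$, and a randomized map $(a,y)\mapsto x\in\{\pm1\}^d$ that does not use the key, such that:

- **Part 1.** If $t(a,v)\ge1$, then $\mathsf{MAJ}(x,S_v)=y$ always.
- **Part 2.** For every $J$-pooled $f$ there is a set $\Lambda$ of at most $JN$ keys such that, for a uniform sign $y$ and every $a$ that is silent on $\Lambda$,
$$\mathbb E[(y-f(x))^2\mid a]\ge1-3/J.$$

## 5 Discussion

**The Previous Approach.** The argument of [CSSZ25] replaces parity by majority in a gradient-variance bound. It treats $\mathsf{MAJ}(x,S_1)\mathsf{MAJ}(x,S_2)$ as an unbiased sign whenever $S_1\ne S_2$, but majorities with overlapping supports are positively correlated.

The conclusion fails as well. For uniform $x$ and $|S|=k$,
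$$\mathbb E[yx_j]=2^{1-k}\binom{k-1}{\lfloor(k-1)/2\rfloor}\mathbf 1[j\in S],$$
and the coefficient is at least $1/(2\sqrt k)$. So the square-loss gradient of $\tanh(\langle\theta,x\rangle+\theta_0)$ at the origin reveals $S$, even with error $1/(8\sqrt k)$. We use no result from that paper.

**Our Approach.** We place the parity in the input distribution. The test index $a$ satisfies hidden parity constraints, which guarantee $t(a,v)\ge1$ for the true key. Gradients do not detect these constraints.

For any other key, the test usually returns $0$, but it is never negative. A high-precision model can therefore succeed by averaging the encodings of all keys. Rigidity shows that a $J$-pooled model can combine only $O(J^3)$ keys, and in Theorem 4.1 all of them usually return $0$.

**Scope of the Results.** The hard distributions are constructed, and Theorems 4.1 and 4.3 restrict the output. The calculation above and Theorem 4.5 show that restrictions of both kinds are needed. Attention scores are positional and the oracle's small errors are adversarial, as in [CSSZ25]. We make no claim about exact stochastic gradients, which this oracle does not capture [AKM+21, BS26].

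## 6 Conclusion

One hard head or one bit per weight represents a majority gate, but distribution-free training from approximate gradients with polynomial resources requires $\Theta(\log d)$ heads or bits. Recovering an identifiable gate requires budget $2^{\widetilde\Theta(\sqrt d)}$. Two questions remain open. The first is whether the constant $c$ in Corollary 4.2 must depend on $C$. The second is the cost of finding a single gate with small constant error, which we place between $d^{\widetilde\Omega(\log d)}$ and $2^{\widetilde O(\sqrt d)}$.

# Appendix

**Roadmap.** Appendix A proves two probabilistic tools. Appendix B derives the main theorems from the lemmas and then proves Lemmas 4.6, 4.11 and 4.12. Appendix C proves Lemma 4.10.

## A Probability Tools

**Lemma A.1 (Few Subset Sums Force Sparsity).** For all $s$ and $J$ there is a family $\mathcal B$ of $O(sJ\log(2J))$ subsets of $[s]$ with the following property. Let $w\in\mathbb R^s$ and $\delta>0$. If all the sums $w(B)=\sum_{i\in B}w_i$, $B\in\mathcal B$, lie within $\delta$ of a set of $J$ reals, then at most $4J^2$ entries of $w$ exceed $2\delta$ in absolute value.

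*Proof.* Identify subsets with points of $\{0,1\}^s$. For a vector $w$ and $J$ closed intervals, consider the range consisting of all $B$ for which $w(B)$ avoids every interval. It is an intersection of $J$ unions of two halfspaces, so these ranges have VC dimension $O(sJ\log(2J))$.

A range space of VC dimension $D\ge1$ has a set of $O(D)$ points meeting every range of probability at least $1/2$ [BEHW89]. Let $\mathcal B$ be such a set for the uniform distribution.

Suppose that $N=4J^2$ entries of $w$ exceed $2\delta$ in absolute value. By the Littlewood–Offord inequality [Erd45], a uniform subset sum falls in any given closed interval of length $2\delta$ with probability at most
$$2^{-N}\binom N{N/2}\le\frac1{2J}.$$
So it avoids any $J$ such intervals with probability at least $1/2$. Hence the sum over some member of $\mathcal B$ avoids them too. ∎

**Lemma A.2 (Neighboring Slices).** Fix $p\ge1$ of $M$ positions. Let $P_i$ be the law of the bits outside these positions in a uniform $M$-bit string with $i$ ones. If $M/4\le i\le3M/4$, then $\mathrm{TV}(P_i,P_{i+1})\le48/\sqrt p$.

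*Proof.* Under $P_i$, let $X$ be the number of ones in the $p$ fixed positions. It is determined by the outside bits and is hypergeometric, with variance at most $p/4$. The likelihood ratio is
$$\frac{P_{i+1}}{P_i}=\frac{p-X}{X+1}\cdot\frac{i+1}{M-i}.$$
Put $\kappa=(p+1)(i+1)/(M+1)$, so that $\kappa\ge\mathbb EX\ge p/4$. Then
$$\mathrm{TV}=\mathbb E\Big(1-\frac{P_{i+1}}{P_i}\Big)_+=\frac{M+1}{M-i}\,\mathbb E\frac{(X+1-\kappa)_+}{X+1}\le8\cdot\frac{1+\sqrt p/2}{p/4}\le\frac{48}{\sqrt p},$$
where the third step uses that $X+1\ge\kappa$ whenever the numerator is positive. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 4.1

The claim is trivial for $J\le8$, so assume $J>8$. Put $\ell=16h$, $q=2^\ell=J^{16}$ and $N=4J^2$.

**Part 1. The tests.** A key consists of $\ell$ blocks $v^{(1)},\dots,v^{(\ell)}\in\{0,1\}^{b^2}$. A test index consists of $a_{i0}\in\{0,\pm1\}$ and $a^{(i)}\in\{0,\pm1\}^{b^2}$ for $i\in[\ell]$. Under the *reference law*, all these entries are independent lazy signs. Set
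$$g_i=a_{i0}+\langle a^{(i)},v^{(i)}\rangle .$$
For every fixed key, the $g_i$ are independent, with uniform parity, mean zero and variance at most $b^2$.

The binary entropy of $1/10$ is below $1/2$. By the Gilbert–Varshamov bound, there is therefore a linear code $\mathcal C\subseteq\mathbb F_2^\ell$ of dimension $\ell/2$ whose dual has minimum distance at least $\ell/10$. For $\sigma\in\{0,1\}$, define
$$p_\sigma(g)=\prod_{|j|\le4b,\ j\not\equiv\sigma\ (\mathrm{mod}\ 2)}(g-j)^2,\qquad t(a,v)=\sum_{c\in\mathcal C}\prod_{i=1}^\ell p_{c_i}(g_i).$$
These tests have degree at most $r=10b\ell$. Each factor $g_i-j$ has coefficient norm at most $2b^2$, so we may take $Z=2^\ell(2b^2)^r$.

If $g\bmod2\in\mathcal C$, then $t(a,v)\ge1$. On the other hand, $p_\sigma(g_i)\ne0$ requires $g_i\equiv\sigma$ or $|g_i|>4b$. By Chebyshev's inequality, every key satisfies, under the reference law,
$$\Pr_a[t(a,v)\ne0]\le2^{\ell/2}(9/16)^\ell\le2^{-\ell/4}=J^{-4}.\tag{1}$$

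**Part 2. The tasks.** Since $q>\binom{2N}2$, Lemma 4.10 (Part 2) and Lemma 4.11 give a rigid encoding. The number of sets of at most $r$ bit positions is at most $(e\ell b^2/r)^r\le b^r$. Hence $s$, $|\mathcal V|$, $m$, $Z$ and $\Gamma$ are all $b^{O(hb)}$, and Lemma 4.12 applies if $C_0$ is large enough.

To sample $\mathcal D_0$, draw $a$ from the reference law, draw an independent uniform sign $y$, and apply the map of Lemma 4.12. To sample $\mathcal D_v$, do the same with $a$ conditioned on $g\bmod2\in\mathcal C$. By Part 1 of that lemma, $\mathcal D_v$ is a majority task with support $S_v$.

By Part 2 of that lemma and Eq. (1), every $J$-pooled $f$ satisfies
$$\mathrm{MSE}_{\mathcal D_0}(f)\ge(1-4J^3\cdot J^{-4})(1-3/J)\ge1-7/J.\tag{2}$$

**Part 3. Hiding the key.** The conditioned law of $a$ has density $\sum_{c\in\mathcal C^\perp}\chi_{c,v}$ with respect to the reference law, where $\chi_{c,v}(a)=(-1)^{\sum_ic_ig_i}$. For a query $\psi$, the function $\psi'(a)=\mathbb E[\psi(x,y)\mid a]$ does not depend on the key, and
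$$\mathbb E_{\mathcal D_v}\psi-\mathbb E_{\mathcal D_0}\psi=\sum_{c\in\mathcal C^\perp\setminus\{0\}}\mathbb E_a[\psi'\chi_{c,v}].$$
Fix $c\ne0$ in $\mathcal C^\perp$. For a uniform key, $\chi_{c,v}$ is uniform over an orthonormal set of at least $2^{b^2\ell/10}$ characters of $a\bmod2$. Bessel's inequality and Cauchy–Schwarz therefore allow
$$\beta=2^\ell\cdot2^{-b^2\ell/10}\le2^{-b^2\ell/20}=Q^{-4}$$
in Lemma 4.6. The function $\bar f_0$ is $J$-pooled, so Eq. (2) applies to it. With probability at least $1-2/Q$, the output has error at least $1-7/J-4/Q\ge1-8/J$. ∎

### B.2 Proof of Theorem 4.3

Let keys have $b$ bits, let $a$ consist of $b$ independent lazy signs, and put $t(a,v)=\langle a,v\rangle^2$. Apply Lemma 4.10 (Part 1), Lemma 4.11 and Lemma 4.12 with $N=4J^2$. For fixed $J$ the required dimension is polynomial in $b$, so we can take $b=d^{\Omega_J(1)}$ with $b<d$.

Define $\mathcal D_0$ as in Section B.1. For $v\ne0$, define $\mathcal D_v$ by conditioning on $\langle a,v\rangle$ being odd. Then $t(a,v)\ge1$, so $\mathcal D_v$ is a majority task. The density of $a$ is $1-(-1)^{\langle a,v\rangle}$, and Bessel's inequality gives $\beta=1/(2^b-1)$.

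Write $a=a'-a''$ with $a',a''$ independent uniform bit strings. Then $a$ is silent on $\Lambda$ exactly when $(\langle a',v\rangle)_{v\in\Lambda}=(\langle a'',v\rangle)_{v\in\Lambda}$. This is a collision of two independent copies of a variable with at most $(b+1)^{|\Lambda|}$ values. Its probability is at least $(b+1)^{-|\Lambda|}$.

Lemmas 4.12 and 4.6, with $Q=2^{b/5}$, now show that with probability $1-o(1)$ the error is at least
$$\tfrac14(b+1)^{-4J^3}-4/Q\ge d^{-5J^3}$$
for large $d$. ∎

### B.3 Proof of Theorem 4.4

**The tasks.** Keys are the vectors $v\in\{0,1\}^b$ with $v_1=1$. There are $4b^2$ *slots* $(i,j,\sigma,\tau)\in[b]^2\times\{0,1\}^2$, each owning two input coordinates. The remaining coordinates are always independent uniform signs. The support $S_v$ consists of both coordinates of each slot $(i,j,v_i,v_j)$.

The indicator vector $w$ of these slots satisfies
$$\sum_\tau w_{i,j,\sigma,\tau}=\sum_\tau w_{i,j+1,\sigma,\tau},\qquad\sum_\sigma w_{i,j,\sigma,\tau}=\sum_\sigma w_{i+1,j,\sigma,\tau},\tag{3}$$
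$$w_{i,i,0,1}=w_{i,i,1,0}=w_{1,1,0,0}=0.\tag{4}$$
Split the first family in Eq. (3) by the parity of $j$, and the second by the parity of $i$. With Eq. (4), this gives five groups of homogeneous equations. Equations in the same group involve disjoint slots.

We write a vector $\xi\in\{1,0,-1\}^{4b^2}$ into the input by setting each slot to $(1,1)$, $(1,-1)$ or $(-1,-1)$, respectively. An example of $\mathcal D_v$ has one of seven equally likely types.

- **Type 1.** Each slot is independently $(1,-1)$ or $(-1,1)$ with equal probability, and $y=+1$.
- **Types 2–6.** The vector $\xi$ is the sum of the coefficient vectors of one group, multiplied by independent uniform signs, and $y=+1$.
- **Type 7.** Draw $b$ lazy signs $a$ conditioned on $\langle a,v\rangle$ being odd. Set $\xi_{i,j,1,1}=-a_ia_j$, set all other entries to zero, and let $y=-1$.

The sum over $S_v$ is $0$ in types 1–6 and $-2\langle a,v\rangle^2<0$ in type 7. So all labels are correct.

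**Part 1.** A nontrivial linear combination of independent uniform signs is negative with probability at least $1/4$. Hence $S'$ has error at least $1/28$ unless it is a union of slots whose indicator $w$ satisfies Eqs. (3) and (4).

In that case, all the $2\times2$ tables $w_{i,j,\cdot,\cdot}$ have the same total $w_{1,1,1,1}\in\{0,1\}$. If the total is $0$, then $S'$ is empty and fails on every example of type 7. If it is $1$, the equations force $S'=S_{v'}$ for a key $v'$.

Suppose $v'\ne v$. The two keys are linearly independent over $\mathbb F_2$, so in type 7 the number $\langle a,v'\rangle$ is even with probability $1/2$. Given $a\bmod2$, it is then a sum of an even number, at most $b$, of uniform signs. It vanishes with probability at least $1/\sqrt{2b}$, and the gate then errs. So in all cases the error is at least
$$\frac1{14\sqrt{2b}}\ge\frac{d^{-1/4}}{20}.$$

Finally, each negative example reveals $a\bmod2=(-\xi_{i,i,1,1})_i$, which is a uniform solution of $\langle\cdot,v\rangle=1$ over $\mathbb F_2$. With probability $0.99$, the solutions found in $O(b)$ examples span $\mathbb F_2^b$. Gaussian elimination then recovers $v$.

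**Part 2.** Define $\mathcal D_0$ by dropping the conditioning in type 7. Bessel's inequality gives $\beta=2^{1-b}$. The output under $\mathcal D_0$ is independent of $v$, so by Lemma 4.6 the success probability is at most $(2Q^3+1)2^{1-b}\le6/Q^2$.

**Part 3.** By Lemma 4.6 and clipping, it suffices, up to an additive $o(1)$, to consider an output that is independent of $v$. The best such output is $\mathbb E_v\mathsf{MAJ}(x,S_v)$. Its error is
$$1-\mathbb E_{v,v',x}[\mathsf{MAJ}(x,S_v)\mathsf{MAJ}(x,S_{v'})]$$
for independent keys $v,v'$. The ratio $|S_v\cap S_{v'}|/|S_v|$ is the square of the fraction of positions where the keys agree, so it tends to $1/4$ in probability. By the bivariate central limit theorem, the error tends to $1-\frac2\pi\arcsin\frac14>0.83$. ∎

### B.4 Proof of Theorem 4.5

**Part 1.** For $w\in[0,1]^d$, let $g_w(x)=2\langle w,x\rangle+1$ and $L(w)=\mathbb E(1-yg_w(x))_+^2$. This function is convex, vanishes at $\mathbf 1_S$, and has gradients of norm at most $16d^{3/2}$. Also $\mathrm{MSE}(\bar g_w)\le L(w)$.

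Run projected gradient descent from the all-ones vector, with oracle accuracy $\epsilon=\gamma/(8\sqrt d)$. The standard regret bound shows that the average iterate $w$ satisfies
$$L(w)\le17d^2/\sqrt T+\epsilon\sqrt d\le\gamma/4$$
for a suitable $T=O(d^4/\gamma^2)$. A softmax head with scores $\log w_j$ computes $\langle w,x\rangle/\|w\|_1$, from which a readout computes $\bar g_w$.

Now round each $w_j$ to $H=\lceil\log_2(4d/\sqrt\gamma)\rceil$ binary digits in $[0,1)$. This changes $g_w$ by at most $2d2^{-H}\le\sqrt\gamma/2$, so $L$ remains at most $\gamma$. The rounded form is a linear combination of $H$ hard heads, one for each digit.

**Part 2.** For a candidate $S'$, put $R=2d+1$ and
$$\phi_{S'}(x,y)=1+\frac{1-y(2\sum_{j\in S'}x_j+1)}R .$$
This lies in $[0,1]$ when $S'$ is correct on $(x,y)$, and is at least $1+2/R$ otherwise. The Chebyshev polynomial $\mathsf T_r$ is bounded by $1$ on $[-1,1]$ and is at least $\frac12(1+2/\sqrt R)^r$ on $[1+2/R,\infty)$. So for some $r=O(\sqrt d\log(2/\gamma))$, the nonnegative polynomial $F_{S'}=\mathsf T_r(\phi_{S'})^2$ is at most $1$ on correct examples and at least $3/\gamma$ on wrong ones.

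The coefficient norm of $\phi_{S'}$ is at most $3$. By the Chebyshev recurrence, that of $F_{S'}$ is at most $49^r$. Take the model $f_\theta=\sum_{|I|\le2r}\theta_I\prod_{j\in I}x_j$ with loss $\frac12(y-f_\theta)^2$. Two queries of accuracy $49^{-r}/2$, at $f_\theta\equiv0$ and $f_\theta\equiv1$, give all moments $\mathbb E[y\prod_Ix_j]$ and $\mathbb E[\prod_Ix_j]$ to within $49^{-r}$. They therefore give every $\mathbb EF_{S'}$ to within $1$.

Output the candidate with the smallest estimate. Since $\mathbb EF_S\le1$, it satisfies $\mathbb EF_{S'}\le3$, so it errs with probability at most $\gamma$. ∎

### B.5 Proof of Lemma 4.6 and Remark 4.7

The oracle returns the gradient under $\mathcal D_0$ whenever this is a valid answer, and the true gradient otherwise.

Fix the method's randomness. Its run under $\mathcal D_0$ determines at most $Q$ functions $\partial_i\mathcal L/G$ and the function $(y-\bar f_0)^2/4$. All are bounded by $1$ and independent of $v$. By Markov's inequality and a union bound, with probability at least $1-(Q+1)Q^2\beta$, each has the same mean under $\mathcal D_v$ and $\mathcal D_0$ up to $1/Q$.

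On this event, every reference gradient has error at most $G\sqrt P/Q\le\epsilon/2$. By induction the two runs coincide. The error bound follows because clipping does not increase the square loss.

For the remark, apply Hoeffding's inequality to the same partial derivatives. Except with probability $2Qe^{-n/(2Q^2)}$, each empirical gradient on this run is within $\epsilon/2$ of its population value. ∎

### B.6 Proof of Lemma 4.11

The coordinates of $e(v)$ are the following Boolean functions of $v$, each listed together with its complement:

- all multilinear monomials of degree at most $r$;
- the indicators $\mathbf 1[\pi(v)\in B]$, for $\pi\in\mathcal V$ and $B$ in the family of Lemma A.1 on the range of $\pi$.

Let $z(a)$ contain the coefficients of the multilinear reduction of $t(a,\cdot)$ in the monomial coordinates, and zeros elsewhere. This is an encoding of the stated length.

Let $u$ have at most $J$ distinct entries and lie within $\delta$ of $\sum_v\mu(v)e(v)$. The coordinate $(\pi,B)$ of the latter vector is $(\pi\mu)(B)$. By Lemma A.1, each $\pi\mu$ has at most $N$ masses exceeding $2\delta$ in absolute value.

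Apply Definition 4.9 to $\mu/(2\delta)$ and scale back. We obtain a measure $\lambda$, supported on a set $\Lambda$ of at most $N$ keys, such that $u$ and $\sum_v\lambda(v)e(v)$ differ by at most $\delta+384s^4\delta$ in every monomial coordinate. Therefore
$$\Big|\langle u,z(a)\rangle-\sum_{v\in\Lambda}\lambda(v)t(a,v)\Big|\le400s^4Z\delta .$$
The sum vanishes when $a$ is silent on $\Lambda$. ∎

### B.7 Proof of Lemma 4.12

**The map.** Set
$$\sigma_0=mJ,\qquad K=m(\sigma_0+2),\qquad\delta=\frac1{2K\Gamma J},\qquad\sigma_1=\frac{mJKZ}\delta,$$
$$R=\lceil KZ+m\sigma_1+\sigma_0+1\rceil,\qquad M=J(100mRJ)^2 .$$
Let $\eta$ be uniform on $[-\sigma_0,\sigma_0]^m$. Independently, let $\zeta\in E^\perp$ have independent uniform $[-\sigma_1,\sigma_1]$ coordinates in a fixed orthonormal basis of $E^\perp$. Rounding coordinatewise, define
$$\xi=\lfloor yKz(a)+\zeta+\eta\rfloor\in\mathbb Z^m .$$
Then $\|\xi\|_\infty\le R\le M/4$.

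The input $x$ has $m$ blocks of $M$ signs. Given $\xi$, the blocks are independent, and block $i$ is uniform among the strings with sum $2\xi_i$. The support $S_v$ contains the blocks with $e(v)_i=1$.

We require $d\ge mM$. The remaining coordinates are constants. Half of them belong to every $S_v$, and these are chosen to have sum $0$ or $1$. Thus $|S_v|=d/2$.

**Part 1.** Since $\zeta\perp e(v)$,
$$|\langle e(v),\xi\rangle-yKt(a,v)|\le m(\sigma_0+1)=K-m .$$
If $t(a,v)\ge1$, the sum over the selected blocks has sign $y$ and absolute value at least $2$. The constant coordinates do not change this sign.

**Part 2.** Fix the partition that defines $f$. In each block, choose a class that contains at least $M/J$ of its coordinates. Call the block's other coordinates *stray*. Grouping blocks by their chosen class partitions $[m]$ into at most $J$ *parts*.

*Step 1: Removing the stray bits.* The class sums of $x$ are a fixed function of the part sums of $\xi$ and the stray bits. By Lemma A.2, the law of the stray bits given $\xi$ differs from their law given $\xi=0$ by at most
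$$m\cdot R\cdot\frac{48}{\sqrt{M/J}}\le\frac1{2J}$$
in total variation. So, for fixed $a$, the distance between the laws of the class sums under the two labels exceeds the corresponding distance for the part sums by at most $1/J$.

*Step 2: Extracting the keys.* Let $U\subseteq\mathbb R^m$ be the space of vectors that are constant on each part, and let $\Pi$ be the orthogonal projection onto $E^\perp$. By the singular value decomposition, $U$ has an orthonormal basis $(u_i)$ for which the vectors $\Pi u_i$ are pairwise orthogonal.

Call $i$ *quiet* if $\|\Pi u_i\|_2\le\delta$. Each $u_i$ has at most $J$ distinct entries, so rigidity assigns at most $N$ keys to each quiet $i$. Let $\Lambda$ be the union of these sets. Then $|\Lambda|\le JN$.

*Step 3: Absorbing the label into the noise.* Fix an $a$ that is silent on $\Lambda$, and put $\Delta=2Kz(a)$. For quiet $i$, we have $|\langle u_i,\Delta\rangle|\le2K\Gamma\delta=1/J$. Define
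$$\omega=\sum_{i\text{ not quiet}}\langle u_i,\Delta\rangle\frac{\Pi u_i}{\|\Pi u_i\|_2^2}\in E^\perp .$$
By orthogonality, $\|\omega\|_2\le2KZ/\delta$. Moreover, $\langle u_i,\Delta-\omega\rangle$ is zero when $i$ is not quiet, and equals $\langle u_i,\Delta\rangle$ when $i$ is quiet. So the projection of $\Delta-\omega$ onto $U$ has norm at most $1$.

Its projection onto $U^\perp$ has sum zero on every part. Round this projection to an integer vector $\kappa$ with zero part sums, changing each entry by at most $1$. To do so, round all entries down and then raise the required number in each part. We obtain
$$\Delta=\omega+\kappa+\rho,\qquad\|\rho\|_1\le2m .$$
Consequently, when $y=+1$,
$$\xi=\lfloor-Kz(a)+(\zeta+\omega)+(\eta+\rho)\rfloor+\kappa .$$
The vector $\kappa$ does not affect the part sums. Shifting the uniform law on a cube $[-\sigma,\sigma]^p$ by a vector $w$ changes it by at most $\|w\|_1/(2\sigma)$ in total variation. Hence the laws of the part sums under the two labels differ by at most
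$$\frac{\sqrt m\,\|\omega\|_2}{2\sigma_1}+\frac{\|\rho\|_1}{2\sigma_0}\le\frac2J .$$

*Step 4: Bounding the error.* Let $P_\pm$ be the laws of the class sums given $a$ and $y=\pm1$. Steps 1 and 3 give $\mathrm{TV}(P_+,P_-)\le3/J$. Therefore
$$\mathbb E[(y-f)^2\mid a]=\tfrac12\sum\big(P_+(1-\Phi)^2+P_-(1+\Phi)^2\big)\ge\sum\min\{P_+,P_-\}\ge1-3/J,$$
where the sums range over the possible vectors of class sums. ∎

## C Decoding Sparse Views

This section proves Lemma 4.10. Fix a signed measure $\mu$ as in Definition 4.9, and put $D=16s^3$.

A point is *dominant* for a signed measure if all other points together have absolute mass at most $D$. We use two immediate facts. The image of a dominant point under any map is dominant for the pushforward. If the total signed mass exceeds $2D$ in absolute value, there is at most one dominant point.

Define
$$\Psi(\nu)=\sum_p\sqrt{|\nu(p)|}.$$

**Lemma C.1 (Anchoring).** Suppose that:

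- $\mathcal W$ is a family of views, and $\pi^*\in\mathcal W$ maximizes $\Psi(\pi\mu)$;
- $\alpha$ is a function of $\pi^*$ that takes distinct values on the heavy points of $\pi^*\mu$;
- $\mu^p$ is the restriction of $\mu$ to $\{v:\alpha(v)=p\}$.

Then $\pi\mu^p$ has a dominant point for every $p$ and every $\pi\in\mathcal W$ that determines $\alpha$.

*Proof.* Each fiber of $\alpha$ contains at most one heavy point of $\pi^*\mu$, and the other points contribute at most $s$ to $\Psi(\pi^*\mu)$ in total. By subadditivity of the square root,
$$\Psi(\alpha\mu)\ge\Psi(\pi^*\mu)-2s\ge\Psi(\pi\mu)-2s .$$
Since $\pi$ determines $\alpha$, the difference $\Psi(\pi\mu)-\Psi(\alpha\mu)$ is the sum over $p$ of the nonnegative terms $\Psi(\pi\mu^p)-\sqrt{|(\alpha\mu)(p)|}$. So each term is at most $2s$.

Let $w\ge w'$ be the two largest absolute masses of $\pi\mu^p$. By subadditivity, the term for $p$ is at least
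$$\sqrt w+\sqrt{w'}-\sqrt{w+w'}\ge\sqrt{w'}/2.$$
Thus $w'\le16s^2$, and all points except the largest have total absolute mass at most $16s^3$. ∎

Call $p$ *large* if $|(\alpha\mu)(p)|>2D$. In both applications below, $\alpha$ is itself a view, so at most $N$ values are large. We will assign a key $v_p$ to each large $p$ and set
$$\lambda=\sum_{p\text{ large}}(\alpha\mu)(p)\,\delta_{v_p},$$
where $\delta_v$ is the unit mass at $v$.

Suppose that $\varphi$ is a map such that every $\varphi\mu^p$ has a dominant point, and that this point is $\varphi(v_p)$ when $p$ is large. Then
$$\|\varphi(\mu-\lambda)\|_1\le4Ds=64s^4.\tag{5}$$
Indeed, a large $p$ contributes at most $2D$, and any other $p$ contributes at most $|(\alpha\mu)(p)|+2D\le4D$.

**Proof of Lemma 4.10, Part 1.** Any $N$ distinct bit strings are separated by at most $N$ coordinates. So in Lemma C.1, with $\mathcal W=\mathcal V$, we may take $\alpha(v)=v_{I_0}$ with $|I_0|\le N$.

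For large $p$, let the $i$-th bit of $v_p$ be the dominant value of $v_i$ under $\mu^p$. For all $i,j$, the view on $I_0\cup\{i,j\}$ shows that $(v_i,v_j)$ has a dominant value under every $\mu^p$. For large $p$, uniqueness shows that this value is $((v_p)_i,(v_p)_j)$. Eq. (5) with $\varphi(v)=(v_i,v_j)$ proves the claim. ∎

**Proof of Lemma 4.10, Part 2.** Two distinct matrices over $\mathbb F_q$ agree on a uniform vector with probability at most $1/q$. Since $q>\binom{2N}2$, any $2N$ distinct matrices of the same shape are separated by multiplication with some vector.

*Step 1: One set of bits.* Fix $I$ with $|I|\le r$, and let $\mathcal W$ consist of the views $(vA,v_I)$ for this $I$. Let $A^*$ give the maximizing view. By the observation above, Lemma C.1 applies with $\alpha(v)=(vu_0,v_I)$ for some $u_0$ in the column space of $A^*$. Taking $A=(u_0,u,u')$ shows that $(vu,vu')$ has a dominant value under every $\mu^p$, for all $u,u'\in\mathbb F_q^b$.

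For large $p$, let $L_p(u)$ be the unique dominant value of $vu$. The dominant value of $(vu,vu')$ is then $(L_p(u),L_p(u'))$. Pushing it forward under $(X,X')\mapsto X+cX'$ gives
$$L_p(u+cu')=L_p(u)+cL_p(u')\qquad(c\in\mathbb F_q).$$
Hence $L_p(u)=v_pu$ for a matrix $v_p$.

Each bit indexed by $I$ is a function of one column of $v$ and is constant on the fiber $\{\alpha=p\}$. By uniqueness of dominant values, $v_p$ has this same bit. Writing $\lambda_I$ for the resulting measure, Eq. (5) gives
$$\|\varphi(\mu-\lambda_I)\|_1\le64s^4\qquad\text{for every map }\varphi(v)=(vu,v_I).\tag{6}$$

*Step 2: One list for all sets of bits.* The supports of $\lambda_I$ and $\lambda_\emptyset$ together contain at most $2N$ keys. Choose $u$ so that $v\mapsto vu$ separates them. This map preserves the $\ell_1$ norm of $\lambda_I-\lambda_\emptyset$. Applying Eq. (6) for both $I$ and $\emptyset$ gives
$$\|\lambda_I-\lambda_\emptyset\|_1\le128s^4.$$
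By Eq. (6) once more, the pushforward of $\mu-\lambda_\emptyset$ under $v\mapsto v_I$ has $\ell_1$ norm at most $192s^4$. This holds for every $I$, so $\lambda=\lambda_\emptyset$ satisfies Definition 4.9. ∎
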